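# How Many Policies Does the Largest Feasible Set Need? Memory Bounds for Stochastic Reachability Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability constrained reinforcement learning (RCRL) asks for behavior that is persistently safe on the largest feasible set and optimal there. In the deterministic setting, one policy achieves both. We study finite stochastic MDPs with a known model, horizon at most $T$ and returns in $[0,1]$. At all times, the probability of a future violation must be at most $\delta$ inside the largest feasible set and minimal outside it.

For $0<\delta\le1/2$, no fixed number of policies suffices. For every $M$ there is an MDP in which a safe policy has return close to $1$, while every exactly safe controller that switches among $M$ policies has return close to $0$.

A tiny tolerance changes the answer. Allow the risk bound to be exceeded by $\eta\delta$, and let $L\approx\log(1/(\epsilon\eta))$. Then $O\big((L/\epsilon)\log^2(L/\epsilon)\big)$ policies give $\epsilon$-optimality from every state, whatever the horizon, the number of states and $\delta$. For small $\epsilon$, $\eta\le\epsilon^4$, $\delta\le1/4$ and $T\ge3$, the worst-case number of policies is
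$$\min\{L/\epsilon,\ \sqrt{LT/\epsilon},\ T/\epsilon\},$$
up to constants and a squared logarithm in the first term.

## 1. Introduction

A constraint on expected cumulative cost lets danger in one situation be offset by safety in another. Yu et al. (2022) proposed RCRL to prevent this. They constrain a safety value function at each state of the largest feasible set and ask for the safest behavior elsewhere. They also depart from methods that switch between a task policy and a backup: RCRL uses one policy, trained with a statewise Lagrange multiplier.

That design relies on deterministic dynamics. An action then either keeps the system in the largest feasible set or does not, so the constraint simply deletes actions. With noise, zero risk is often unattainable, and one tolerates a small probability of violation. The choice at a state then uses up the risk allowance of the states that lead to it, and different predecessors want different choices.

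Memory is known to help in such problems. Existing near-optimal constructions, however, use a number of memory states that grows with the horizon or the state space. This leaves a basic question about RCRL open. Can a bounded number of policies be safe on the largest feasible set of a stochastic system and nearly optimal there?

We answer this question for finite episodic MDPs. Our contributions are:

- **Exact safety defeats every fixed number of policies.** For each $M$, there is an MDP of size polynomial in $M$, with one initial state, where any exactly safe controller with $M$ policies loses almost all the return (Theorem 4.3).
- **Any positive tolerance removes the dependence on horizon and size.** A bank of $O((L/\epsilon)\log^2(L/\epsilon))$ policies is $\epsilon$-optimal from every state. It meets the constraint exactly except in a thin layer at the boundary of the feasible set, where the excess is below $\eta\delta$ (Theorem 5.1).
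- **The bounds are nearly tight.** For small $\epsilon$, $\eta\le\epsilon^4$, $\delta\le1/4$ and $T\ge3$, we prove a lower bound for optimality from every state. It matches all three terms of the upper bound, apart from the squared logarithm (Theorem 5.2).

## 2. Related Work

**Reachability and statewise constraints in RL.** Fisac et al. (2019) brought safety value functions into RL, and Ma et al. (2021) introduced multiplier networks. RCRL combines the two. Ganai et al. (2023) treat stochastic dynamics through the probability of a future violation and prove convergence to a local optimum. That probability is the standard object of stochastic reachability and viability (Abate et al., 2008; Doyen & De Lara, 2010). Recovery RL (Thananjeyan et al., 2021) switches between two policies. Controllers of this kind are covered by our lower bounds.

**Constraints after every history.** An ordinary discounted constrained MDP has a stationary optimal policy (Altman, 1999), but its continuations can violate the constraint (Haviv, 1996). Lee et al. (2021) impose a probability threshold at all states and show that naive learning can oscillate. Gan & Mandal (2026) study constraints on all subprocesses and exhibit a gap between stationary and history-dependent policies.

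The closest work is by Zhang, Cheng & Conitzer (2022a,b) on participation constraints, which have the same mathematical form as ours. Their first paper approximates a Pareto frontier at every state and accumulates an error at each step. Our $O(T/\epsilon)$ bound is essentially that argument. Their second paper computes an exact optimum in polynomial time and gives an example where memoryless policies earn nothing. Its policy remembers a multiplier that can take a different value for each state. Using a multiplier as memory goes back to contract theory (Thomas & Worrall, 1988; Marcet & Marimon, 2019). To our knowledge, neither a memory bound independent of horizon and size nor lower bounds like ours were known.

**Tools.** Square-root rates for approximating concave curves are classical (Rote, 1992). Our dyadic pruning was suggested by the q-digest (Shrivastava et al., 2004), and its error budget contains a partial sum of Takagi's function (Takagi, 1903). The adaptive adversary of Theorem 5.2 is in the spirit of the quantile lower bound of Cormode & Veselý (2020).

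## 3. When Feasible Sets Meet Noise

### 3.1 Notation

An MDP has finite state and action sets, a transition kernel $P$, rewards $r(s,a)\ge0$ and a state constraint $h(s)\le0$. Some states are terminal. They include all states with $h(s)>0$, and entering one of these is a *violation*.

**Assumption 3.1 (Episodic MDP).** From every state and under every policy, the episode ends within $T$ steps and the expected total reward is at most $1$.

Yu et al. also assume a bounded hitting time in their analysis. A general policy may be randomized and history-dependent. Its *return* is its expected total reward. Its *risk* after a history is the conditional probability that the episode ends in a violation. This is the expected maximum of $\mathbf 1[h(s_t)>0]$, a stochastic counterpart of the safety value function. Let $p^*(s)$ be the least risk attainable from $s$.

### 3.2 Definition of Feasible Sets

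Fix a threshold $\delta\in(0,1)$.

**Definition 3.2 (Feasibility).** The *largest feasible set* is $\mathcal S_f=\{s:p^*(s)\le\delta\}$. A policy is *feasible* if, after every history of positive probability ending in a state $s$,
$$\text{risk}\le\max\{\delta,\ p^*(s)\}.\tag{1}$$
Let $V^*(s)$ be the supremum of the returns of feasible policies started at $s$.

Thus a feasible policy meets the threshold throughout $\mathcal S_f$ and is as safe as possible elsewhere.

### 3.3 Risk as a Cost

Define a cost and a budget by
$$c(s,a)=\frac1\delta\Big(\sum_{s'}P(s'|s,a)\,p^*(s')-p^*(s)\Big),\qquad b(s)=\max\Big\{0,\ 1-\frac{p^*(s)}\delta\Big\}.$$

**Lemma 3.3.** We have $c\ge0$, and each nonterminal state has an action of zero cost. After a history ending in $s$, the risk of any policy is $p^*(s)+\delta C$, where $C$ is its expected remaining cost. Hence (1) is equivalent to $C\le b(s)$.

*Proof.* The first two claims are the Bellman equation for $p^*$. The expected sum of $\delta c$ telescopes to $\mathbb E\,p^*(s_{\rm end})-p^*(s)$. On terminal states, $p^*$ is the indicator of a violation. ∎

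Let $\pi^0$ be a stationary policy that maximizes return using only zero-cost actions, and let $V^0$ be its value. It is the best of the safest policies.

## 4. RCRL with Finitely Many Policies

### 4.1 Problem Statement

**Definition 4.1 (Controller).** An *$M$-mode controller* consists of stationary randomized policies $\pi_1,\dots,\pi_M$ and a switching rule. The first mode is drawn from a distribution that depends on the initial state. In state $s$ and mode $m$, the controller draws $a\sim\pi_m(\cdot|s)$ and observes $s'$. It then draws the next mode from a distribution that depends on $(s,m,a,s')$.

**Definition 4.2 (Safety and optimality).** A controller is *$\eta$-safe* if its risk from every reachable state-mode pair $(s,m)$ is at most $\max\{\delta,p^*(s)\}+\eta\delta$. It is *exactly safe* if this holds with $\eta=0$. It is *$\epsilon$-optimal* if its return from every initial state $s$ is at least $V^*(s)-\epsilon$.

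We condition on the mode because the controller knows it. Averaging over modes gives the same bound after every observed history.

The RCRL design is the case $M=1$. If the threshold were zero, $\pi^0$ alone would be optimal. A positive threshold, however small, changes this.

**Theorem 4.3 (No fixed number of policies suffices).** Let $\delta,\epsilon\in(0,1/2]$ and $M\ge1$. There is an MDP satisfying Assumption 3.1, with horizon $O(M^2\log(1/\epsilon))$ and $\mathrm{poly}(M,\log(1/\epsilon))$ states, and a state $s_0\in\mathcal S_f$ such that:

- $V^*(s_0)\ge1-\epsilon$;
- every exactly safe $M$-mode controller has return at most $\epsilon$ from $s_0$.

*Proof.* See Appendix A.2. ∎

We therefore study $M^*(\epsilon,\eta,T)$, for a given $\delta$. This is the least $M$ such that every MDP satisfying Assumption 3.1 has an $\eta$-safe, $\epsilon$-optimal $M$-mode controller.

### 4.2 Lagrangian-based Algorithm with Pruned Multipliers

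Let $\epsilon\in(0,1/2]$ and $\eta\in(0,1]$. Set
$$\rho=\frac\epsilon4,\qquad L=\Big\lceil\log_2\frac4{\epsilon\eta}\Big\rceil,\qquad\theta=\frac{\rho}{(d+1)L},$$
where $d$ is the least positive integer with $2^d\ge(d+1)L/\rho^2$. Thus $d=O(\log(L/\epsilon))$.

Multipliers are indexed by the grid $X=2^{-d}\mathbb Z\cap[0,L]$. Let $\lambda(x)$ equal $\rho2^x$ at integers and be affine between consecutive integers. Then $\lambda(0)=\rho$ and $\lambda(L)\ge1/\eta$. The *score* of a return-cost pair $z=(V,C)$ at index $x$ is
$$\ell_x(z)=\varphi(V)-\lambda(x)\,C,\qquad\varphi(V)=V-\tfrac\rho2V^2.$$

The algorithm builds a table $z_x(s)$ of pairs. At each state the table has few distinct entries, and these become the modes.

> **Algorithm 1.** Process each state after all of its successors.
>
> If $s$ is terminal, set $z_x(s)=(0,0)$ for all $x$. If $s$ is nonterminal and $b(s)=0$, set $z_x(s)=(V^0(s),0)$ for all $x$. Otherwise:
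>
> 1. **Back up.** Let $Y$ be the convex hull, over all $a$ and $x$, of
> $$q_{a,x}=(r(s,a),c(s,a))+\textstyle\sum_{s'}P(s'|s,a)\,z_x(s').$$
> 2. **Constrain.** Put $\bar b=\max\{b(s),\eta\}$. For each $x$, let $\bar z_x=(\bar V_x,\bar C_x)$ maximize $\ell_x$ on $Y\cap\{C\le\bar b\}$.
> 3. **Prune.** Keep a subset of the indices by Rule A or Rule B.
> 4. **Assign.** Let $z_x(s)$ be a kept point with the highest score $\ell_x$.

**Rule A (long horizons).** Start with the unit intervals of $[0,L]$. Repeatedly bisect any current interval $[x,x']$ that is longer than $2^{-d}$ and has $\varphi(\bar V_x)-\varphi(\bar V_{x'})>\theta$. Keep all endpoints.

**Rule B (short horizons).** Let $K=\lceil\min\{T/\rho,\sqrt{LT/\rho}\}\rceil$. Group the indices by the pair $(\lfloor K\varphi(\bar V_x)\rfloor,\lfloor Kx/L\rfloor)$. Keep the largest index of each group.

**The controller.** Number the kept points at each state, and let mode $m$ represent the $m$-th point. That point is a convex combination of the $q_{a,x}$. The controller draws $(a,x)$ with those weights and plays $a$. At the successor $s'$ it enters the mode that represents $z_x(s')$. This fits Definition 4.1, because $x$ can be drawn conditionally on $a$ after the transition.

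From an initial state $s$, the controller starts in the mode of $z_0(s)$. At a state of zero budget it enters one additional mode, which runs $\pi^0$ for the rest of the episode.

**Remark 4.4 (Why errors do not accumulate).** Pruning loses score at the discarded multipliers. When the constraint binds at an earlier state, this loss is passed to all smaller multipliers, and later pruning can add to it. The analysis controls both effects with one error budget $e(x)$. The budget decreases in $x$, so it absorbs losses passed downward. It also lies above its chord on every dyadic interval, so it absorbs Rule A. The curvature of $\varphi$ ensures that only $d$ dyadic scales are needed.

## 5. Memory Analysis

Put $L=\infty$ when $\eta=0$. All implied constants are absolute.

**Theorem 5.1 (Upper bound).** For all $\delta\in(0,1)$, $\epsilon\in(0,1/2]$, $\eta\in[0,1]$ and $T\ge1$,
$$M^*(\epsilon,\eta,T)=O\Big(\min\Big\{\frac L\epsilon\log^2\frac L\epsilon,\ \sqrt{\frac{LT}\epsilon},\ \frac T\epsilon\Big\}\Big).$$
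Moreover, the controller satisfies (1) exactly at every state outside the layer $\{s:(1-\eta)\delta<p^*(s)<\delta\}$.

*Proof.* See Appendix A.3. ∎

**Theorem 5.2 (Lower bound).** For $0<\delta\le1/4$, $0<\epsilon\le1/320$, $0\le\eta\le\epsilon^4$ and $T\ge3$,
$$M^*(\epsilon,\eta,T)=\Omega\Big(\min\Big\{\frac L\epsilon,\ \sqrt{\frac{LT}\epsilon},\ \frac T\epsilon\Big\}\Big).$$

*Proof.* See Appendix A.4. ∎

Within the range of Theorem 5.2, the two results give three regimes.

| Horizon | Worst-case number of policies |
|---|---|
| $T\le\epsilon L$, which includes exact safety | $\Theta(T/\epsilon)$ |
| $\epsilon L\le T\le L/\epsilon$ | $\Theta(\sqrt{LT/\epsilon})$ |
| $T\ge L/\epsilon$ | $L/\epsilon$, up to a factor $O(\log^2(L/\epsilon))$ |

**Remark 5.3 (Safety for all time).** Consider a finite MDP in which only a violation ends the episode. Let rewards lie in $[0,1]$, with return $(1-\gamma)\,\mathbb E\sum_t\gamma^tr_t$. Put time into the state and stop once $\gamma^t\le\epsilon$, with a final violation probability of $p^*(s)$. This preserves $p^*$ and feasibility, and lowers returns by at most $\epsilon$. Apply Theorem 5.1 with $\eta>0$ and follow a safest policy afterwards. The result is $2\epsilon$-optimal and $\eta$-safe for the probability of *ever* violating the constraint. Its policies read a clock, but their number is bounded independently of $\gamma$.

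**Remark 5.4 (Counting memory).** Suppose the switching rule may not see both ends of a transition. The controller can then store the index $x$ itself, which takes $O(\log(L/\epsilon))$ bits. The lower bounds apply to this weaker model as well.

## 6. Concluding Remarks

The single-policy design of RCRL does not extend to stochastic dynamics with a positive risk threshold, and no fixed number of policies repairs it exactly. The obstruction lies in states arbitrarily close to the boundary of the largest feasible set. Giving those states a relative tolerance $\eta$ reduces the requirement to $O(\log(1/\epsilon)+\log\log(1/\eta))$ bits for small $\eta$, regardless of horizon and size.

The results have three limitations. A squared logarithm separates the bounds for long horizons. Theorem 5.2 uses exponentially large MDPs and the worst initial state; for a fixed initial state we prove Theorem 4.3 but no tight rate. Finally, Algorithm 1 assumes a known model, and we do not analyze learning its backups from samples.

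## A. Proofs

### A.1 Gates and Hubs

Both lower bounds use the same two components. Fix a level $\delta'\in(0,1/2]$ and an offset $0\le\Delta<\delta'$. Let $p$ denote the risk of the continuation.

A *hub action* ends the episode safely with probability $\Delta/\delta'$ and otherwise continues. Its risk $p'$ satisfies
$$p'-(\delta'-\Delta)=(1-\Delta/\delta')\,(p-\delta').\tag{2}$$

A *gate* is a state with one action. It causes a violation with probability $\Delta/(1-\delta'+\Delta)$ and otherwise continues. Its risk $p'$ satisfies
$$p'-\delta'=\frac{1-\delta'}{1-\delta'+\Delta}\,\big(p-(\delta'-\Delta)\big).\tag{3}$$

In each identity, the factor on the right is the probability of continuing. Both stopping probabilities are at most $\Delta/\delta'$. We attach rewards to transitions, and $r(s,a)$ is their expectation.

### A.2 Proof of Theorem 4.3

The agent must carry an integer through a series of hubs. Safety forbids rounding it up, so limited memory forces it to drift down.

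**Construction.** Take $\delta'=\delta$, an integer $R\ge4$ and $\kappa\in(0,1/2]$. For $0\le t<R$ and $|k|\le tM$, put
$$B_{t,k}=\delta\,\kappa^{(t+1)(2RM+1)-k},\qquad\Delta_{t,k}=B_{t,tM}-B_{t,k}.$$
The states are as follows.

- The gate $g_{t,k}$ has offset $\Delta_{t,k}$ and leads to the hub $H_t$.
- The hub $H_t$ has actions $j$ with $|j|\le tM$. Action $j$ has offset $\Delta_{t,j}$ and leads to $g_{t+1,j+U}$, where $U$ is uniform on $\{-M,\dots,M\}$.
- The state $g_{R,k}$ ends the episode with violation probability $\delta$ and reward $\mathbf 1[k>-R/4]$.

There are no other rewards, and $s_0=g_{0,0}$. The horizon is $2R+1$ and there are $O(R^2M)$ states. An early stop has total probability at most $2R\kappa$.

**A feasible policy.** After $g_{t,k}$, play $j=k$. By (2) and (3), the risk is exactly $\delta$ at each gate and at most $\delta$ at each hub. So the policy is feasible, and all gates and hubs lie in $\mathcal S_f$. Without early stops, the final label is a sum of $R$ independent copies of $U$. Hoeffding's inequality gives
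$$V^*(s_0)\ge1-e^{-R/(32M^2)}-2R\kappa.$$

**Safety forbids rounding up.** Fix an exactly safe controller and a reachable mode at $g_{t,k}$. From any state $g_{t+1,k'}$, every policy has risk at least $\delta-\sum_{t<i<R}B_{i,iM}$. The exponents of $\kappa$ in this sum are distinct and exceed that of $B_{t,k}$, so the sum is at most $B_{t,k}$. Action $j$ at $H_t$ therefore has risk at least $\delta-\Delta_{t,j}-B_{t,k}$.

By (3), the risk after passing the gate must be at most $\delta-\Delta_{t,k}$. Hence the next action satisfies $\mathbb E B_{t,j}\le2B_{t,k}$, and Markov's inequality gives
$$\Pr(j>k)\le2\kappa.\tag{4}$$

**Limited memory forces rounding down.** Run the process with early stops suppressed. It reaches the same nonterminal state-mode pairs, so (4) still applies. Write $k_t,m_t,j_t$ for the gate label, hub mode and hub action in round $t$. Then $k_t=j_{t-1}+U_t$.

For each mode $m$, let $\tau_t(m)$ be the largest $k$ with $\pi_m(j\ge k\mid H_t)\ge\sqrt\kappa$. The set $\Theta_t$ of these values is deterministic and has at most $M$ elements. Consider three events.

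- The event $j_t>k_t$ has probability at most $2\kappa$.
- The event $\tau_t(m_t)>k_t$ has probability at most $2\sqrt\kappa$. Indeed, given this event, $j_t>k_t$ has probability at least $\sqrt\kappa$.
- The event $\tau_t(m_t)<k_t\le j_t$ has probability at most $\sqrt\kappa$, by the definition of $\tau_t$.

Except with probability $5R\sqrt\kappa$, none of them occurs in any round. Then $j_t\le k_t-\mathbf 1[k_t\notin\Theta_t]$ for all $t$, so
$$k_R\le U_R+\sum_{t=1}^{R-1}\big(U_t-\mathbf 1[k_t\notin\Theta_t]\big).$$

Given the past, $k_t$ is uniform on $2M+1$ integers. Each summand thus has conditional mean at most $-1/2$ and absolute value at most $M+1$. By Azuma's inequality, the right side exceeds $-R/4$ with probability at most $e^{-c_0R/M^2}$, for an absolute $c_0>0$.

The controller's return is therefore at most $e^{-c_0R/M^2}+5R\sqrt\kappa$. Take $R$ to be a large multiple of $M^2\log(1/\epsilon)$, and then take $\kappa$ small. ∎

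### A.3 Proof of Theorem 5.1

Assume first that $\eta>0$. The proof has three parts.

1. We define the error budget and record how maximizers move with the multiplier.
2. We show that backing up, constraining and pruning preserve one invariant.
3. We read off safety, optimality and the number of modes.

**Error budget.** Define
$$e(x)=\theta\Big((d+1)(L-x)+\sum_{i=0}^{d-1}\operatorname{dist}(x,2^{-i}\mathbb Z)\Big),\qquad e_t(x)=e(x)+\frac{\rho t}T.$$
Then $e\ge0$ and $e(0)=\rho$. Each distance is 1-Lipschitz, so the choice of $d$ gives
$$e(x)-e(x+2^{-d})\ge\theta2^{-d}\ge4^{-d}/\rho.\tag{5}$$

Let $[x^-,x^+]$ be a dyadic interval of length $2^{-k}$ with $0\le k<d$, and let $x=(1-u)x^-+ux^+$ with $u\in[0,1]$. The terms with $i<k$ are affine on this interval. Those with $i\ge k$ are nonnegative and vanish at its endpoints. The term $i=k$ equals $2^{-k}\min\{u,1-u\}$. Hence
$$e(x)\ge(1-u)\,e(x^-)+u\,e(x^+)+\theta2^{-k}u(1-u).\tag{6}$$
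Both (5) and (6) also hold for each $e_t$.

**Movement of maximizers.** If $x<x'$ lie in the same unit interval, then
$$\lambda(x')-\lambda(x)\le(x'-x)\,\lambda(x).\tag{7}$$
In particular, $\ln\lambda$ is 1-Lipschitz.

Now let $x<x'$ be any indices, with multipliers $\lambda<\lambda'$. Let $(V,C)$ and $(V',C')$ maximize $\ell_x$ and $\ell_{x'}$ on a compact convex subset of $[0,1]\times[0,\infty)$. Write $D_\varphi=\varphi(V)-\varphi(V')$ and $D_C=C-C'$. First-order optimality and $\varphi''=-\rho$ give
$$D_\varphi-\lambda D_C\ge\tfrac\rho2(V-V')^2,\qquad\lambda'D_C-D_\varphi\ge\tfrac\rho2(V-V')^2.$$
Adding them shows that $G:=(\lambda'-\lambda)D_C\ge\rho(V-V')^2$. Therefore
$$0\le\lambda D_C\le D_\varphi\le\lambda'D_C.\tag{8}$$

For adjacent indices, (7) and (8) give $G\le2^{-d}|V-V'|\le2^{-d}\sqrt{G/\rho}$. Thus
$$(\lambda'-\lambda)(C-C')\le4^{-d}/\rho\qquad\text{when }x'=x+2^{-d}.\tag{9}$$

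**The invariant.** Let $t(s)\le T$ be the largest possible number of remaining steps from $s$. Let $\mathcal F(s)$ be the set of return-cost pairs $(v,y)$ of feasible policies started at $s$. We prove the following by induction on $t(s)$.

**(a)** The pair $z_x(s)$ is the return and cost of the controller in the corresponding mode.

**(b)** $\ell_L(z_L(s))\ge0$.

**(c)** For all $x\in X$ and $(v,y)\in\mathcal F(s)$,
$$\ell_x(z_x(s))\ge(1-\rho)v-\lambda(x)y-e_{t(s)}(x).$$

Terminal states satisfy all three claims. If $b(s)=0$, a feasible policy uses only zero-cost actions, so $v\le V^0(s)$. The claims then follow from $\varphi(V^0)\ge(1-\rho)V^0$.

Consider any other state $s$, and put $t=t(s)$. By (a) at the successors, every point of $Y$ belongs to an actual policy. Hence $Y\subseteq[0,1]\times[0,\infty)$. Claim (a) at $s$ follows from the definition of the controller. Fix $(v,y)\in\mathcal F(s)$ and write
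$$f(x)=(1-\rho)v-\lambda(x)y-e_{t-1}(x).$$

**Step 1 (Back up).** Let $\mu$ be the first action distribution of a feasible policy with pair $(v,y)$. Its continuations are feasible, so (c) applies to them.

The function $\varphi$ is concave, and $\varphi'\ge1-\rho$ on $[0,1]$. For the expected immediate reward $\bar r\ge0$ and the return coordinate $V'$ of $z_x(s')$, we therefore have
$$\varphi(\bar r+\mathbb EV')\ge(1-\rho)\bar r+\mathbb E\varphi(V').$$
Averaging (c) over actions and successors gives $\ell_x\big(\sum_a\mu(a)q_{a,x}\big)\ge f(x)$. Thus a maximizer $\hat z_x=(\hat V_x,\hat C_x)$ of $\ell_x$ on $Y$ satisfies
$$\ell_x(\hat z_x)\ge f(x).\tag{10}$$

The same calculation with a zero-cost action and (b) gives $\ell_L(\hat z_L)\ge0$. It follows that $\hat C_L\le1/\lambda(L)\le\eta\le\bar b$. So the constrained set is nonempty, and $\ell_L(\bar z_L)\ge0$. Both pruning rules keep the index $L$, which proves (b).

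**Step 2 (Constrain).** We claim that
$$\ell_x(\bar z_x)\ge f(x)\qquad\text{for all }x\in X.\tag{11}$$
If $\hat C_x\le\bar b$, this is (10).

Otherwise let $x'\ge x$ be the largest index with $\hat C_{x'}>\bar b$. Then $x'<L$. Put $x''=x'+2^{-d}$, and write $\lambda',\lambda''$ for their multipliers. Using (10), (9), $\hat C_{x'}>\bar b\ge y$ and (5), we get
$$\begin{aligned}
\ell_{x'}(\hat z_{x''})&=\ell_{x''}(\hat z_{x''})+(\lambda''-\lambda')\hat C_{x''}\\
&\ge f(x'')+(\lambda''-\lambda')\,y-4^{-d}/\rho\\
&\ge f(x').
\end{aligned}$$
Also $\ell_{x'}(\hat z_{x'})\ge f(x')$. Let $z$ be the mixture of $\hat z_{x'}$ and $\hat z_{x''}$ whose cost is exactly $\bar b$. By concavity, $\ell_{x'}(z)\ge f(x')$. Since $\bar b\ge y$ and $e$ is decreasing,
$$\ell_x(z)=\ell_{x'}(z)+(\lambda'-\lambda(x))\,\bar b\ \ge\ f(x).$$
This proves (11).

**Step 3 (Prune by Rule A).** At a kept index, (c) follows from (11). Any other index has the form $x=(1-u)x^-+ux^+$, where $[x^-,x^+]$ is an interval of length $2^{-k}>2^{-d}$ that was not bisected. By (7), (8) and the stopping rule,
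$$G:=(\lambda(x^+)-\lambda(x^-))(\bar C_{x^-}-\bar C_{x^+})\le2^{-k}\theta.$$
Both endpoints are kept, and $\lambda$ is affine between them. Therefore
$$\begin{aligned}
\ell_x(z_x(s))&\ge(1-u)\,\ell_x(\bar z_{x^-})+u\,\ell_x(\bar z_{x^+})\\
&=(1-u)\,\ell_{x^-}(\bar z_{x^-})+u\,\ell_{x^+}(\bar z_{x^+})-u(1-u)G\\
&\ge(1-u)f(x^-)+uf(x^+)-\theta2^{-k}u(1-u)\\
&\ge f(x).
\end{aligned}$$
The last step is (6). This proves (c).

**Step 3 (Prune by Rule B).** Let $x'\ge x$ be the kept index in the group of $x$. By (8) and the Lipschitz bound on $\ln\lambda$,
$$\ell_x(\bar z_x)-\ell_x(\bar z_{x'})\le\big(\varphi(\bar V_x)-\varphi(\bar V_{x'})\big)\Big(1-\frac{\lambda(x)}{\lambda(x')}\Big)\le\frac1K\min\Big\{1,\frac LK\Big\}\le\frac\rho T.$$
Together with (11), this proves (c).

**Safety.** A reachable mode has cost zero where $b(s)=0$, and cost at most $\max\{b(s),\eta\}$ elsewhere. By Lemma 3.3, the controller is $\eta$-safe. It satisfies (1) exactly unless $0<b(s)<\eta$, which is the stated layer.

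**Optimality.** Apply (c) at $x=0$ and use $v,y\le1$. The return from $s$ is at least
$$\ell_0(z_0(s))\ge(1-\rho)v-\rho y-2\rho\ge v-\epsilon.$$

**Number of modes.** By (8), $\varphi(\bar V_x)$ is nonincreasing in $x$, and it lies in $[0,1]$. Rule A therefore bisects at most $1/\theta$ intervals of each of $d$ lengths. Including the mode for $\pi^0$, it uses at most
$$L+2+d/\theta=O\big((L/\epsilon)\log^2(L/\epsilon)\big)$$
modes. In Rule B, each coordinate of the group label changes at most $K$ times as $x$ increases. So Rule B uses at most $2K+2$ modes.

Finally, suppose $\eta=0$. Run the algorithm with Rule B and a positive tolerance smaller than every positive budget of the given finite MDP. The controller is exactly safe, and $K\le\lceil T/\rho\rceil$. ∎

### A.4 Proof of Theorem 5.2

Each round places $n=2M$ options on a strictly convex curve of risk against return. A hub with $M$ modes must miss half of them. A missed option can only be imitated by mixing, which loses a little return. The next round uses a slightly steeper curve, so the loss cannot be recovered.

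We may assume $\eta>0$. The case $\eta=0$ follows by taking a sufficiently small positive tolerance, since an exactly safe controller is $\eta$-safe.

**Parameters.** Suppose $M$ is at most a small absolute constant times the minimum in the theorem. Set
$$n=2M,\quad R=\min\Big\{n,\Big\lfloor\frac{T-1}2\Big\rfloor\Big\},\quad\alpha=\frac{160\,\epsilon n}R,\quad\beta=2n\alpha,\quad\xi=\frac\alpha{8n}.$$
Then $R\xi=20\epsilon$, $\beta\xi=\alpha^2/4$ and $R\ge\min\{n,T/4\}$. Since $\eta\le\epsilon^4$, we have $L=O(\ln(1/\eta))$. The assumption on $M$ therefore ensures
$$\alpha\le\max\{160\epsilon,\ 640\epsilon n/T\}\le\tfrac12$$
and
$$\alpha(R+2n)\le\max\{480\epsilon n,\ 1920\epsilon n^2/T\}\le\tfrac14\ln(1/\eta).$$

Put $\delta'=(1+\eta)\delta\le1/2$. For $0\le t\le R$ and $1\le k\le n$, define
$$a_k=1+\frac kn,\qquad B_{t,k}=\frac{2\eta\delta\,e^{\alpha t+2\alpha k}}{1-e^{-\beta\epsilon}},\qquad\Delta_{t,k}=B_{t,n}-B_{t,k}.$$
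Use $1/(1-e^{-u})\le1+1/u$, $n\le\ln(1/\eta)/(1920\epsilon)$ and $\epsilon\ge\eta^{1/4}$. These give
$$\frac{2R\,B_{R,n}}\delta\le4\eta^{3/4}\Big(n+\frac1{320\epsilon^2}\Big)\le\frac{\eta^{1/2}\ln(1/\eta)}{480}+\frac{\eta^{1/4}}{80}\le\frac12.\tag{12}$$

**Construction.** Let $I=(I_1,\dots,I_t)$ range over all sequences of subsets of $\{1,\dots,n\}$ with $0\le t\le R$. Episodes move toward shorter sequences. Gates and hubs use the level $\delta'$.

- The state $g(\emptyset,k)$ ends the episode with reward $a_k-\epsilon$ and violation probability $(1-\eta)\delta$.
- For $I$ of length $t<R$, action $k$ at the hub $H(I)$ has offset $\Delta_{t,k}$. It pays $a_k$ if it stops, and otherwise leads to $g(I,k)$.
- For such an $I$ and any subset $J$, the gate $g((I,J),k)$ has offset $\Delta_{t,k}$. It pays $a_k$ if it stops. Otherwise it pays $\xi\,\mathbf 1[k\in J]$ and leads to $H(I)$.

The horizon is $2R+1\le T$, and total rewards are at most $2+20\epsilon\le3$. We divide rewards by $3$ at the end. By (12), the stopping probabilities along any path sum to at most $1/2$.

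For a return $V$ and a risk $p$, define *$k$-centered coordinates* by
$$(w,\zeta)=\begin{cases}(V-a_k,\ p-\delta')&\text{at }g(I,k),\\(V-a_k,\ p-\delta'+\Delta_{t,k})&\text{at }H(I).\end{cases}$$
By (2), action $k$ at a hub multiplies the centered pair of its continuation by the probability of continuing. By (3), a gate does the same after adding its bonus to $w$.

**A feasible policy.** Start at $g(I,k)$ and always play $k$. The centered pair at $g(\emptyset,k)$ is $(-\epsilon,-2\eta\delta)$. Products of continuation probabilities are at least $1/2$, so $\zeta\le-\eta\delta$ throughout. The risk is thus always at most $\delta$. All gates and hubs lie in $\mathcal S_f$, and
$$V^*(g(I,k))\ge a_k-\epsilon+\tfrac12\,\xi\cdot\#\{i:k\in I_i\}.\tag{13}$$

**The adversary.** Fix an $\eta$-safe $M$-mode controller. Every reachable mode at a state $g(I,k)$ has $\zeta\le0$. Define
$$\mathcal K_{t,k}=\{(w,\zeta):\ \zeta\ge B_{t,k}(e^{\beta w}-1)\}.$$
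This set is convex and contains the origin.

*Claim.* For each $t\le R$ there is a sequence $I$ of length $t$ such that, for every $k$, all reachable modes at $g(I,k)$ have centered pairs in $\mathcal K_{t,k}$.

For $t=0$ this follows from the definition of $B_{0,k}$. Suppose it holds for $I$ of length $t<R$. At $H(I)$, membership of the $k$-centered pair in $\mathcal K_{t,k}$ is the inequality
$$p\ge\delta'-B_{t,n}+B_{t,n}\,e^{\beta(V-a_n)}.\tag{14}$$
This inequality does not depend on $k$. Each action used at the hub yields a pair satisfying (14), because $\mathcal K_{t,k}$ is closed under mixing and under contraction toward the origin. By convexity, every reachable mode at $H(I)$ satisfies (14).

Let $J$ be the set of $k$ such that no reachable mode at $H(I)$ has $|V-a_k|<1/(2n)$. Each mode excludes at most one $k$, so $|J|\ge n/2$. We show that $(I,J)$ satisfies the claim.

Fix $k$ and a reachable mode at $g((I,J),k)$. Let $(w,\zeta)$ be the $k$-centered pair of the mixture of hub modes that follows it. Safety and (3) give $\zeta\le0$. It suffices to show
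$$(w+\xi\,\mathbf 1[k\in J],\ \zeta)\in\mathcal K_{t+1,k}.\tag{15}$$

*Case $k\notin J$.* We have $0\ge\zeta\ge B_{t,k}(e^{\beta w}-1)$. Multiplying the nonpositive right side by $e^\alpha$ preserves the inequality. This is (15).

*Case $k\in J$.* Let $\psi(u)$ equal $e^u-1$ for $|u|\ge\alpha$ and be affine on $[-\alpha,\alpha]$. It is convex and increasing, and its zero is
$$u_0=-\alpha\tanh(\alpha/2)\le-\alpha^2/4.$$
Every reachable hub mode has $|\beta(V-a_k)|\ge\alpha$. Jensen's inequality therefore gives $\zeta\ge B_{t,k}\,\psi(\beta w)$. Since $\zeta\le0$, we get $\beta w\le u_0$. So (15) follows from
$$\psi(u)\ge e^\alpha\big(e^{u+\alpha^2/4}-1\big)\qquad\text{for }u\le u_0.\tag{16}$$

To prove (16), first let $u\le-\alpha$. The function $y\mapsto1-e^{-y}$ is concave and vanishes at zero, so
$$\frac{1-e^{u}}{1-e^{u+\alpha^2/4}}\le\frac{|u|}{|u|-\alpha^2/4}\le\frac1{1-\alpha/4}\le e^\alpha.$$
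This is (16) for such $u$. At $u=u_0$, the left side of (16) is zero and the right side is nonpositive. On $[-\alpha,u_0]$, the left side is affine and the right side is convex, so the two endpoints suffice. This proves (16) and the claim.

**Conclusion.** Take the sequence $I$ of length $R$ constructed above. Each of its sets has at least $n/2$ elements, so some $k$ belongs to at least $R/2$ of them. By (13),
$$V^*(g(I,k))\ge a_k-\epsilon+R\xi/4=a_k+4\epsilon.$$
Every reachable mode at $g(I,k)$ lies in $\mathcal K_{R,k}$ and has $\zeta\le0$, which forces $w\le0$. The controller's return from this state is therefore at most $a_k$.

After rewards are divided by $3$, Assumption 3.1 holds and the loss is at least $4\epsilon/3$. Hence no $\eta$-safe $M$-mode controller is $\epsilon$-optimal. ∎
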